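\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}

\title{Counting Bends in Neural Network Landscapes:\\ Five Segments for Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minima of over-parameterized networks can often be joined by a polygonal path with a single bend. For linear networks and a teacher--student ReLU model this is a theorem: two segments of zero loss suffice, and finitely many typical minima can even share the bend \cite{LLW24}. We ask how many segments are needed when the activation is smooth.

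We consider networks of any depth and of width $m$ that fit $n$ samples, with tanh, sigmoid, SiLU, Mish or the tanh form of GELU as activation. If $m\ge2(n-1)$, two typical global minima are joined by \emph{five segments and no fewer}. Below this width at least seven are needed, and depth starts to matter. With two or more hidden layers, eleven segments suffice down to $m=n$. With one hidden layer and $m=n$, the number is of order $\log n/\log d$ for generic data in dimension $4\le d\le n/2$. The lower bounds persist if segments are replaced by B\'ezier arcs of any degree. We also find the exact number of segments needed to join $r$ minima to a common center. Finally, we show that the loss barriers of all two-piece paths between two typical minima are bounded away from zero.
\end{abstract}

\section{Introduction}

The global minima of a large neural network are rarely isolated. They tend to be joined by paths of low loss, a phenomenon known as mode connectivity \cite{FB17,DVSH18,GIP+18}. In experiments these paths are remarkably simple: two line segments, or one quadratic B\'ezier curve, are usually enough \cite{GIP+18}.

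Lin, Li and Wu \cite{LLW24} turned this observation into exact geometry by counting the segments of paths that stay inside the global minima manifold. For wide linear networks and for a two-layer ReLU teacher--student model, they showed that two segments join typical minima. They also showed that several minima can be joined to one center by single segments, which they call star-shaped connectivity.

In both models the output is piecewise polynomial along a line in parameter space. It is therefore natural to ask whether the number two comes from over-parameterization or from the activation. We show that for the common smooth activations the number is different, and that no amount of width brings it down to two. For $n$ training samples and hidden layers of width $m$, our contributions are the following.

\begin{itemize}
\item \textbf{Five segments.} At every depth, two typical minima need exactly five segments if $m\ge2(n-1)$, and at least seven otherwise (Theorem~\ref{thm:five}).
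\item \textbf{A depth separation.} With at least two hidden layers, eleven segments suffice for every $m\ge n$. With one hidden layer, the number grows like $4\log(m/s)/\log d$, where $s=m-n+1$ and $d$ is the input dimension (Theorem~\ref{thm:log}).
\item \textbf{Star-shaped connectivity.} For $m\ge 2(n-1)$, joining $r\ge2$ typical minima to a center takes three segments per leg if $m\ge r(n-1)$, and four otherwise (Theorem~\ref{thm:star}). With one segment per leg, the barrier cannot be made arbitrarily small, even by sending the center to infinity (Theorem~\ref{thm:barrier}).
\end{itemize}

\subsection{Related works}

\paragraph*{The number of segments.}
Low-loss paths with ten segments exist between noise-stable networks \cite{KWL+19}, and with seven between dropout-stable two-layer networks \cite{SM20}. For parameters that represent the same function on all inputs, piecewise linear connectivity is studied in \cite{SGJ+21}, and \cite{FR23} gives seven segments for highly reducible shallow tanh networks. These are all upper bounds. Beyond the failure of linear interpolation, the closest lower bound we know is an exceptional pair of minima of a linear network that needs three segments \cite{LLW24}. On finite samples, Nguyen \cite{Ngu19,Ngu21} proves connectivity by silencing redundant neurons and then changing them. Our constructions use the same two operations, and our main task is to show that no other zero-loss path does better.

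\paragraph*{Stars and flat regions.}
Star-shaped structure was found for the negative perceptron in \cite{ALL+23} and conjectured for deep networks modulo permutations in \cite{SRAO24}. Lanzillotta and Hofmann \cite{LH26} construct convex regions on which the training outputs are constant. Their feature-null subspaces consist of what we call rewirings. They also conjecture a restriction on exact flat regions for smooth activations.

\paragraph*{Poles and transcendence.}
Recognizing neurons by their complex singularities goes back to Fefferman \cite{Fef94}; see also \cite{VB21,GT26}. Those works vary the input of a fixed network, whereas we vary the parameters at a fixed input. We separate poles with Ax's theorem \cite{Ax71}, which has also been applied to attention networks \cite{MB26}. Our two-layer upper bound adapts a Jacobian argument from work on memory capacity \cite{MT24}.

\section{Preliminaries}\label{sec:prelim}

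\paragraph*{Notation.}
Let $[m]=\{1,\dots,m\}$ and $\one=(1,\dots,1)\in\R^n$. A network of depth $L\ge2$ and width $m$ computes
\[
z^1=W_1x+b_1,\qquad z^{l+1}=W_{l+1}\sigma(z^l)+b_{l+1},\qquad f(x;\theta)=z^L\in\R,
\]
where $x\in\R^d$, $z^1,\dots,z^{L-1}\in\R^m$ and $\theta=(W_l,b_l)_{l\le L}\in\Theta$. A \emph{neuron} is a hidden unit $\nu=(l,k)$. Its preactivation is $z_\nu=z^l_k$, and $h_\nu=\sigma(z_\nu)$. The weight from unit $\mu$ to unit $\nu$ is $W_{\nu\mu}$.

We fix distinct inputs $x_1,\dots,x_n$ and a label vector $\by\in\R^n$ that is not a multiple of $\one$. The loss and the global minima manifold are
\[
\cR(\theta)=\frac1n\sum_{j=1}^n\bigl(f(x_j;\theta)-y_j\bigr)^2,\qquad \cM=\{\theta\in\Theta:\cR(\theta)=0\}.
\]
Let $\bz_\nu(\theta)=(z_\nu(x_j;\theta))_{j\le n}$. We call $\sigma(\bz_\nu)\in\R^n$ the \emph{feature} of $\nu$, and the family $(\bz_\nu)_\nu$ the \emph{profile} of $\theta$. Throughout, $m\ge n-1$, and $s=m-n+1$ is the number of spare neurons per layer.

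\begin{definition}[Link distance]
As in \cite{LLW24}, two minima are \emph{$k$-PL connected} if a path of at most $k$ line segments inside $\cM$ joins them. The least such $k$ is their link distance $K(\theta_1,\theta_2)$, with $K=\infty$ if there is none.
\end{definition}

A \emph{polynomial arc} is a curve $\gamma:[0,1]\to\Theta$ with polynomial coordinates, that is, a B\'ezier curve of arbitrary degree.

\begin{definition}[Typical minima]
Draw the parameters of the hidden layers from any distribution with a density. Then draw the output layer from any distribution with a density on the affine space of exact fits. A statement holds for \emph{typical} minima $\theta_1,\dots,\theta_r$ if it holds almost surely for independent draws of this kind.
\end{definition}

Such statements hold almost everywhere for the surface measure on the part of $\cM$ where $\one$ and the last features span $\R^n$. For the activations below, the spanning condition fails only on a null subset of $\Theta$. By the coarea formula, the rest of $\cM$ is then negligible for almost every $\by$.

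\section{Smooth networks of any depth}\label{sec:deep}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
The activation is $\sigma(z)=g(z)\,\rho(e^{p(z)})$. Here $g$ is a nonzero real polynomial, $p$ is a nonconstant real polynomial, and $\rho$ is a real rational function. The poles of $\rho$ in $\C\setminus\{0\}$ form a nonempty subset of $\{|\zeta|=1\}\setminus\{1\}$.
\end{assumption}

For tanh, take $g=1$, $p=2z$ and $\rho(E)=\frac{E-1}{E+1}$. The choice $\rho(E)=\frac{E}{1+E}$ gives the sigmoid ($g=1$, $p=z$), SiLU ($g=p=z$) and the tanh form of GELU ($g=z$, $p$ cubic). For Mish, take $g=z$, $p=z-\log\sqrt2$ and $\rho(E)=\frac{E^2+\sqrt2E}{E^2+\sqrt2E+1}$. Every such $\sigma$ is analytic on $\R$ and meromorphic on $\C$, with infinitely many poles.

A neuron is \emph{active} at $\theta$ if a directed path of nonzero weights leads from it to the output. For a given parameter and input, two neurons $\mu,\nu$ \emph{resonate} if $p(z_\mu)=q\,p(z_\nu)$ for some nonzero rational $q$. This is an equivalence relation. A set of neurons is \emph{nonresonant} if no two distinct members resonate and $g(z_\nu)\ne0$ for every member. A neuron \emph{moves on $x$} along $\gamma$ if $z_\nu(x;\gamma(t))$ is not constant in $t$.

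\begin{lemma}\label{lem:typical}
Typical minima $\theta_1,\dots,\theta_r$ have the following properties.
\begin{enumerate}
\item[(T1)] All entries of $W_2,\dots,W_L$ are nonzero.
\item[(T2)] At each $\theta_i$ and on each $x_j$, the set of all neurons is nonresonant.
\item[(T3)] $z_\nu(x_1;\theta_i)\ne z_\nu(x_1;\theta_{i'})$ for every $\nu$ and all $i\ne i'$.
\item[(T4)] In each layer, any $n-1$ of the $rm$ features form a basis of $\R^n$ together with $\one$.
\item[(T5)] $\by$ is not in the span of $\one$ and at most $n-2$ features of the last hidden layer.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:typical}. The interior vertices of a path need not be typical, since they may contain neurons designed to cancel others. Our tool for lower bounds therefore assumes nothing about inactive neurons.

\begin{proposition}\label{prop:rigid}
Let $\gamma$ be a polynomial arc along which $f(x;\gamma(t))$ is constant.
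\begin{enumerate}
\item[(a)] If the neurons active at $\gamma(0)$ form a nonresonant set on $x$, then none of them moves on $x$.
\item[(b)] Let $L=2$. Suppose that $\nu$ moves on $x$, and that at $\gamma(0)$ it is active with $g(z_\nu)\ne0$. Then at $\gamma(0)$ it resonates on $x$ with another active neuron.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rigid}.

\subsection{The $k$-piece linear connectivity}

\begin{theorem}\label{thm:five}
Let $\theta_1,\theta_2$ be typical minima and $K=K(\theta_1,\theta_2)$.
\begin{enumerate}
\item[(a)] If $m\ge2(n-1)$, then $K=5$.
\item[(b)] If $m<2(n-1)$, then $K\ge7$, with equality when $m\ge\frac32(n-1)$.
\item[(c)] If $L\ge3$ and $m\ge n$, then $K\le11$.
\item[(d)] If $m=n-1$, then $K=\infty$.
\end{enumerate}
The lower bounds also hold for paths made of polynomial arcs.
\end{theorem}

The proof is in Appendix~\ref{app:five}. The reason for the number five is as follows. The first piece of a path cannot change any preactivation. The second can change only neurons that remain inactive throughout it. The neurons that carry the fit at that point keep their preactivations during the third piece too. The same is true from the other end, so four pieces cannot meet in the middle. Five or six can meet only if the two ends rely on disjoint sets of neurons.

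\subsection{Star-shaped connectivity}

By Theorem~\ref{thm:five}, even two typical minima have no common linearly connected center. Following \cite{LLW24}, we allow the legs of the star to bend. In their ReLU model with $M$ teacher neurons, two pieces per leg suffice for $r$ minima when $m\ge rM$. Here the corresponding threshold is exact.

\begin{theorem}\label{thm:star}
Let $m\ge2(n-1)$, and let $\theta_1,\dots,\theta_r$ be typical minima with $r\ge2$. The least $k$ for which some $\theta^*\in\cM$ is $k$-PL connected to every $\theta_i$ is
\[
k=3\quad\text{if }m\ge r(n-1),\qquad\qquad k=4\quad\text{if }m<r(n-1).
\]
The answer is the same for polynomial arcs. Moreover, a single center is $4$-PL connected to almost every minimum.
\end{theorem}

The proof is in Appendix~\ref{app:star}. Since $\Theta$ is unbounded, the absence of an exact center does not by itself rule out distant centers whose barriers tend to zero. The next theorem does.

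\begin{theorem}\label{thm:barrier}
For typical minima $\theta_1,\theta_2$,
\[
\inf_{\beta\in\Theta}\ \max_{i\in\{1,2\}}\ \max_{t\in[0,1]}\ \cR\bigl((1-t)\theta_i+t\beta\bigr)>0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:barrier}, gives no estimate of this infimum. It may be very small for wide networks, so the theorem is compatible with the low barriers seen in experiments.

\section{Two-layer networks with few spare neurons}\label{sec:two}

Theorem~\ref{thm:five}(c) needs its second hidden layer. Without it, the link distance is unbounded.

\begin{theorem}\label{thm:log}
Let $L=2$, $4\le d\le n/2$ and $s=m-n+1\ge1$. For Lebesgue-almost every data set $(x_j,y_j)_{j\le n}$, typical minima satisfy
\[
4\,\frac{\log(m/s)}{\log(3d+12)}-1\ \le\ K(\theta_1,\theta_2)\ \le\ 4\left\lceil\frac{\log(m/s)}{\log d}\right\rceil+7 .
\]
The lower bound also holds for paths made of polynomial arcs.
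\end{theorem}

The proof is in Appendix~\ref{app:log}. At $m=n$ the link distance is thus $\Theta(\log n/\log d)$, while one more hidden layer reduces it to at most eleven. The leading constant is also determined: $K=(4+o(1))\log(m/s)/\log d$ whenever both $d$ and this quotient tend to infinity.

The logarithm arises because a freed neuron can be tuned to do the work of about $d$ typical ones, which are then freed in turn. Each such round costs two segments, and the rounds are needed at both ends of the path.

\section{Conclusion}

The number of segments between typical global minima depends on the activation. It is two for the wide models of \cite{LLW24} and five for wide smooth networks of any depth. Near the width $m=n$, it separates one hidden layer from two.

Several questions remain open. We have not found the exact value between $7$ and $11$ for narrow deep networks, or the size of the barrier in Theorem~\ref{thm:barrier}. Assumption~\ref{ass} excludes softplus and the error-function form of GELU. Our proofs in Section~\ref{sec:deep} apply to any minima satisfying (T1)--(T5), but we have not shown that the limits of a particular training algorithm do so.

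\appendix

\section{Proofs in Section \ref{sec:deep}}

\subsection{Proof of Lemma \ref{lem:typical}}\label{app:typical}

We use a standard fact about non-polynomial analytic activations.

\begin{lemma}\label{lem:span}
Let $\xi_1,\dots,\xi_n$ be distinct vectors and $V$ a proper subspace of $\R^n$. Then $(\sigma(w\cdot\xi_j+b))_{j\le n}\notin V$ for almost every $(w,b)$.
\end{lemma}

\begin{proof}
Otherwise, by analyticity, $\sum_jc_j\sigma(w\cdot\xi_j+b)\equiv0$ for some $c\ne0$. Take $w=\tau e$, where the numbers $e\cdot\xi_j$ are distinct. Differentiating $k$ times at $\tau=0$ gives $\sigma^{(k)}(b)\sum_jc_j(e\cdot\xi_j)^k=0$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $c=0$, a contradiction.
\end{proof}

Only null sets matter, so we may take all hidden parameters to be independent Gaussians and reveal the neurons one at a time, layer by layer. By Lemma~\ref{lem:span} and induction, every feature has distinct coordinates, so every layer receives $n$ distinct input vectors. By the same lemma, each new feature avoids any proper subspace determined by those revealed before it. Starting from the span of $\one$ gives (T4), and starting from the span of $\one$ and $\by$ gives (T5).

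The failure of (T2) or (T3) is a countable union of equations involving one or two neurons. Given all other parameters, each equation holds for only finitely many values of the bias of the later neuron. This proves (T2) and (T3).

In (T1) only the output weights need an argument. For any neuron $k$ of the last hidden layer, (T4) gives a fit supported on $n-1$ neurons including $k$. Its $k$-th weight is nonzero by (T5). So that weight does not vanish identically on the affine space of fits, and it is almost surely nonzero. \qed

\subsection{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}

We use Ax's theorem \cite{Ax71} in the following form: \emph{if $v_1,\dots,v_N\in t\,\C[[t]]$ are linearly independent over $\Q$, then $\C(t)(v_1,\dots,v_N,e^{v_1},\dots,e^{v_N})$ has transcendence degree at least $N$ over $\C(t)$.}

\paragraph*{Step 1: passing to rational functions.}
Regard the weights and all $z_\nu,h_\nu$ as analytic functions of $t$, and identify them with their Taylor series at $0$. The functions $u_\nu=p(z_\nu)-p(z_\nu(0))$, over all neurons, generate a free abelian group. Let $v_1,\dots,v_N$ be a basis, and write $u_\nu=\lambda_\nu\cdot v$ with $\lambda_\nu\in\Z^N$. Since $p$ is nonconstant, $\nu$ moves if and only if $\lambda_\nu\ne0$. We may assume $N\ge1$.

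Put $E_i=e^{v_i}$ and $c_\nu=e^{p(z_\nu(0))}$. In multi-index notation,
\[
h_\nu=g(z_\nu)\,\rho_\nu,\qquad \rho_\nu:=\rho(c_\nu E^{\lambda_\nu})\in F:=\C(E_1,\dots,E_N).
\]
By induction on the layer, all $z_\nu$ and $h_\nu$ lie in $F[t]$. Hence so do the $v_i$. Ax's theorem now shows that $t,E_1,\dots,E_N$ are algebraically independent over $\C$.

We may therefore set $t=0$ while leaving the $E_i$ free. Denote this ring homomorphism $F[t]\to F$ by a bar. In the first layer $\bar z_\nu=z_\nu(0)$. In general,
\begin{equation}\label{eq:bar}
\bar h_\nu=g(\bar z_\nu)\,\rho_\nu,\qquad\quad \bar z_\nu=\sum_\mu W_{\nu\mu}(0)\,\bar h_\mu+b_\nu(0)\quad\text{after the first layer}.
\end{equation}
From now on, active means active at $\gamma(0)$. If $\nu$ is active or is the output, only active $\mu$ contribute to this sum.

\paragraph*{Step 2: the poles of a neuron.}
The ring $\Lambda=\C[E_1^{\pm1},\dots,E_N^{\pm1}]$ has unique factorization, and its fraction field is $F$. A \emph{pole} of an element of $F$ is a prime of $\Lambda$ at which it has negative order.

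For a moving neuron write $\lambda_\nu=q_\nu\omega_\nu$, where $q_\nu\in\Z\setminus\{0\}$ and $\omega_\nu$ is a primitive integer vector whose first nonzero entry is positive. For such $\omega$ and for $\xi\in\C\setminus\{0\}$, the binomial $E^\omega-\xi$ is prime, because $\omega$ extends to a basis of $\Z^N$. Different pairs $(\omega,\xi)$ give non-associate primes. The set of poles of $\rho_\nu$ is exactly
\[
\cP_\nu=\{E^{\omega_\nu}-\xi:\ c_\nu\xi^{q_\nu}\text{ is a nonzero pole of }\rho\}\neq\emptyset .
\]
Set $\cP_\nu=\emptyset$ if $\nu$ does not move. If $E^\omega-\xi$ belongs to both $\cP_\mu$ and $\cP_\nu$, then taking absolute values gives $p(z_\mu(0))=-q_\mu\log|\xi|$ and $p(z_\nu(0))=-q_\nu\log|\xi|$. Thus \emph{two neurons that share a pole resonate at $\gamma(0)$}.

This proves (b). Indeed, for $L=2$ and output weights $a_\mu$, \eqref{eq:bar} shows that $\sum_\mu a_\mu(0)g(z_\mu(0))\rho_\mu$ is constant. A pole of the $\nu$-th term must then be a pole of another nonzero term.

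\paragraph*{Step 3: poles survive.}
Assume the hypothesis of (a), so that the sets $\cP_\nu$ of active neurons are disjoint. By \eqref{eq:bar}, for an active $\nu$, all poles of $\bar z_\nu$ belong to sets $\cP_\mu$ with $\mu$ active and in a lower layer. The only further poles that $\bar h_\nu$ can have are those in $\cP_\nu$. We prove two claims by induction on $l$.
\begin{itemize}
\item[(A$_l$)] If $\nu$ is an active moving neuron of layer $l$, then every $P\in\cP_\nu$ is a pole of $\bar h_\nu$.
\item[(B$_l$)] Let $\nu$ be a unit of layer $l+1$ that is active or is the output. If $W_{\nu\mu}(0)\ne0$ for a moving $\mu$, then every $P\in\cP_\mu$ is a pole of $\bar z_\nu$.
\end{itemize}
Claim (A$_l$) implies (B$_l$), since no other term of the sum in \eqref{eq:bar} has a pole at $P$. For (A$_l$), it suffices to show that $g(\bar z_\nu)$ has order zero at $P$. If $l=1$, or if $W_{\nu\mu}(0)=0$ for all moving $\mu$, then $g(\bar z_\nu)=g(z_\nu(0))$ is a nonzero constant.

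Otherwise, by (B$_{l-1}$), $\bar z_\nu$ has a pole $P'\in\cP_\mu$ with $\mu$ in layer $l-1$. Then $P'$ is a pole of $\bar u_\nu$, but not of any $\bar u_\kappa$ with $\kappa$ active and below layer $l$. Hence $\lambda_\nu$ is not in the rational span of these $\lambda_\kappa$. Choose a linear form that vanishes on these $\lambda_\kappa$ but not on $\lambda_\nu$, and use it to grade $\Lambda$. The element $g(\bar z_\nu)$ is nonzero because $\bar z_\nu$ is nonconstant. It is a rational function of the $E^{\lambda_\kappa}$, and thus a quotient of homogeneous elements. Divisors of nonzero homogeneous elements are homogeneous, and $P=E^{\omega_\nu}-\xi$ is not. So $g(\bar z_\nu)$ has order zero at $P$.

Finally, suppose that some active neuron moves, and take one, $\mu$, in the highest possible layer $l$. It has a nonzero weight into a unit $\nu$ that is active or is the output. By (B$_l$), $\bar z_\nu$ is nonconstant, and hence so is $z_\nu$. This contradicts the choice of $\mu$ or the constancy of the output. \qed

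\medskip
By analyticity and a shift of $t$, the proposition applies at every point of the arc. Each condition in the definition of nonresonance says that an analytic function of $t$ is nonzero. So a set that is nonresonant at $t=0$ is nonresonant for all but countably many $t$. Likewise, a neuron that is active somewhere on the arc is active for all but finitely many $t$. We call the times outside these exceptional sets \emph{generic}.

\begin{corollary}\label{cor:rigid}
Let $\gamma$ be a polynomial arc, and suppose that the set of all neurons is nonresonant on $x$ at $\gamma(0)$.
\begin{enumerate}
\item[(a)] If $f(x;\gamma(t))$ is constant, then a neuron that is active anywhere on the arc does not move on $x$.
\item[(b)] Suppose that $\sum_\mu a_\mu(t)h_\mu(t)$ is a polynomial, where $\mu$ runs over one hidden layer and the $a_\mu$ are real polynomials. Then $a_\mu\equiv0$ for every $\mu$ that moves on $x$.
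\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Proposition~\ref{prop:rigid}(a) at a generic time. For (b), truncate the network after the given layer, take the $a_\mu$ as output weights, cancel the polynomial with the output bias, and apply (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:five}}\label{app:five}

\begin{lemma}\label{lem:three}
Let $\theta,\beta_1,\beta_2,\beta_3$ be the vertices of three consecutive polynomial arcs in $\cM$, with $\theta$ typical. Then $\beta_1$ has the profile of $\theta$. Moreover, at least $n-1$ neurons $\nu$ of the last hidden layer satisfy $\bz_\nu(\theta)=\bz_\nu(\beta_2)=\bz_\nu(\beta_3)$.
\end{lemma}

\begin{proof}
We argue on each input $x_j$. By (T1), (T2) and Proposition~\ref{prop:rigid}(a), no neuron moves on the first arc. So the set of all neurons is nonresonant at $\beta_1$. Let $A$ be the set of neurons active at $\beta_2$. By Corollary~\ref{cor:rigid}(a), they do not move on the second arc. Hence $A$ is nonresonant at $\beta_2$, and by Proposition~\ref{prop:rigid}(a) its members do not move on the third arc. Since $\beta_2\in\cM$, (T5) shows that $A$ contains at least $n-1$ neurons of the last hidden layer.
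\end{proof}

\paragraph*{The lower bounds.}
Shorter paths can be padded with constant arcs. Suppose that four arcs join $\theta_1$ to $\theta_2$, with interior vertices $\beta_1,\beta_2,\beta_3$. Apply Lemma~\ref{lem:three} from both ends. Then $\beta_3$ has the profile of $\theta_2$, yet agrees with $\theta_1$ on at least $n-1\ge1$ neurons. This contradicts (T3), so $K\ge5$.

Suppose that six arcs join them. In the last hidden layer, the middle vertex agrees with $\theta_1$ on $n-1$ neurons and with $\theta_2$ on $n-1$ neurons. These two sets are disjoint by (T3), so $m\ge2(n-1)$.

If $m=n-1$, then by (T4) the profile determines $(W_l,b_l)$ for all $l\ge2$. The end of the first arc therefore has the profile of $\theta_1$ and again satisfies (T1) and (T2). By induction every vertex has this profile, and $\theta_2$ is never reached.

\paragraph*{Two operations.}
Each of the following is one segment in $\cM$.
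\begin{itemize}
\item A \emph{rewiring} joins two minima with the same profile. Each layer is linear in its own parameters, so the profile and the outputs are constant along the segment.
\item A \emph{reset of $B$} changes the incoming weights and biases of a set $B$ of neurons. It is allowed when all weights from $B$ to units outside $B$, including the output, are zero.
\end{itemize}
Call $B$ \emph{silent} if all its outgoing weights are zero. Call a profile \emph{mixed} if each $\bz_\nu$ equals $\bz_\nu(\theta_i)$ for some $i$ depending on $\nu$.

Let $B$ contain at most $s$ neurons per layer. By (T4), in each layer of a mixed profile, the features outside $B$ span $\R^n$ together with $\one$. Thus every mixed profile is realized by a minimum at which $B$ is silent: copy each first-layer neuron from the appropriate $\theta_i$, and solve a linear system for every later unit. For the same reason, one reset of $B$ then leads to any mixed profile that differs from the given one only on $B$.

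\paragraph*{The upper bounds in (a) and (b).}
Split each layer into $\lceil m/s\rceil$ blocks of size at most $s$. For each block in turn, in all layers at once, rewire to make it silent and reset it to the preactivations of $\theta_2$. A last rewiring reaches $\theta_2$. Hence $K\le2\lceil m/s\rceil+1$. This is $5$ for $m\ge2(n-1)$ and at most $7$ for $m\ge\frac32(n-1)$.

\paragraph*{The upper bound in (c).}
By Lemma~\ref{lem:span} and $m-1\ge n-1$, some network $H$ with hidden widths $1,m-1,\dots,m-1$ fits the data. We shall install it on the neuron $(1,1)$ and the set $C=\{(l,k):l\ge2,\ k\ge2\}$.

Put $\hat\bz_L=\by$. Since $\sigma(\R)$ contains an interval, we can choose $\hat\bz_{L-1},\dots,\hat\bz_2\in\R^n$ in turn so that $\hat\bz_{l+1}$ is a linear combination of $\one$ and $\sigma(\hat\bz_l)$. Starting from either $\theta_i$, take five steps.
\begin{enumerate}
\item Rewire so that $B=\{(l,1):1\le l<L\}$ is silent.
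\item Reset $B$. The neuron $(1,1)$ becomes the first-layer neuron of $H$. The neuron $(2,1)$ gets the preactivation $\hat\bz_2$ from the neurons $(1,k)$ with $k\ge2$, which is possible by (T4). For $l\ge3$, the neuron $(l,1)$ gets $\hat\bz_l$ from $(l-1,1)$ alone.
\item Rewire the output to use $(L-1,1)$ alone.
\item Reset $C$ to the parameters of $H$, with zero weights from all neurons outside $H$.
\item Rewire the output to that of $H$.
\end{enumerate}
The two resulting minima differ only in the incoming parameters of neurons outside $H$. These neurons have no weight into $H$ or the output, so one reset joins the two minima. The total is $5+1+5=11$. \qed

\subsection{Proof of Theorem \ref{thm:star}}\label{app:star}

Legs of two arcs would join $\theta_1$ to $\theta_2$ by four arcs, so $k\ge3$. If legs of three arcs exist, Lemma~\ref{lem:three} shows that the center agrees with each $\theta_i$ on $n-1$ neurons of the last hidden layer. These $r$ sets are disjoint by (T3), so $m\ge r(n-1)$.

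Conversely, let $m\ge r(n-1)$. Choose disjoint sets $A_1,\dots,A_r$, each with $n-1$ neurons per layer. Let $\theta^*$ realize a mixed profile that agrees with $\theta_i$ on $A_i$ for every $i$. From $\theta_i$, rewire to silence the complement of $A_i$, reset that complement to the profile of $\theta^*$, and rewire to $\theta^*$. This takes three segments.

For four segments, fix a set $A$ with $n-1\le s$ neurons per layer. Let $\theta^*$ have the profile of $\theta_1$, with the complement $A^c$ silent. One reset of $A^c$ leads from $\theta^*$ to a minimum $\beta_i$ that agrees with $\theta_1$ on $A$ and with $\theta_i$ on $A^c$. From $\theta_i$, we reach $\beta_i$ by silencing $A$, resetting $A$, and rewiring. This center depends only on $\theta_1$, so by Fubini's theorem it serves almost every minimum. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

Fix a typical $\theta$ and the input $x=x_1$. We prove the following statement.

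\begin{quote}
$(*)$ For every $\delta>0$ there is $\varepsilon>0$ such that, on any segment from $\theta$ along which $|f(x;\cdot)-y_1|\le\varepsilon$, no preactivation on $x$ changes by more than $\delta$.
\end{quote}

This implies the theorem. By (T3), we can take $\delta=\frac13|z_\nu(x;\theta_1)-z_\nu(x;\theta_2)|$ for some $\nu$. Let $\varepsilon$ be the smaller of the two constants for $\theta_1$ and $\theta_2$. For every $\beta$, the loss then exceeds $\varepsilon^2/n$ somewhere on one of the two segments.

Suppose that $(*)$ fails. After shortening the segments, we obtain directions $V^i\in\Theta$ with two properties. Along $\theta+tV^i$, the output tends to $y_1$ uniformly on $[0,1]$ as $i\to\infty$. The preactivations $z^i_\nu(t)$ satisfy
\begin{equation}\label{eq:delta}
\max_\nu\max_{t\in[0,1]}|z^i_\nu(t)-z_\nu(0)|=\delta .
\end{equation}
The $V^i$ may be unbounded. We shall nevertheless realize the limits of the preactivations on a polynomial arc, passing to subsequences freely.

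Call $\nu$ \emph{frozen} if, for every $R$, the functions $z^i_\nu$ extend holomorphically to $|t|<R$ for large $i$ and converge there uniformly to $z_\nu(0)$.

\begin{lemma}\label{lem:limit}
Let $S$ be a set of frozen neurons in one layer, and suppose that all neurons in lower layers are frozen. Let $\varphi^i=a^i_0+\sum_{\mu\in S}a^i_\mu h^i_\mu$, where all coefficients are real affine functions of $t$. If the $\varphi^i$ are uniformly bounded on $[0,1]$, then a subsequence converges to a polynomial, locally uniformly on $\C$.
\end{lemma}

\begin{proof}
We use two known results.
\begin{itemize}
\item In a family of sets definable in the o-minimal structure $\R_{\mathrm{an}}$ of restricted analytic functions, the number of connected components is uniformly bounded \cite{DM96}.
\item If $\sum_kc_kt^k$ is holomorphic in the unit disc and takes no value more than $N$ times, then its modulus on $|t|\le\frac12$ is at most $C_N\max_{0\le k\le N}|c_k|$ \cite{Car35}.
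\end{itemize}

Choose closed discs $D_\nu$ centered at $z_\nu(0)$ that contain no pole of $\sigma$. There are radii $R_i\to\infty$ such that, for $|t|<R_i$, the preactivations of $S$ and of the lower layers stay in their discs. There $\varphi^i$ is computed from arithmetic operations and the restrictions $\sigma|_{D_\nu}$. So the sets $\{|t|<R_i:\varphi^i(t)=w\}$ belong to one definable family, parameterized by the direction, the coefficients, the radius and $w$. For nonconstant $\varphi^i$ these sets are discrete, so they have at most $N$ points, with $N$ independent of $i$ and $w$. Perturbing $w$ gives the same bound counted with multiplicity.

Let $M_i$ be the largest modulus among the Taylor coefficients of $\varphi^i$ at $0$ of order at most $N$. Apply the second result to $t\mapsto\varphi^i(Rt)$, taking $C_N\ge1$ so that constants are covered as well. This gives
\[
|\varphi^i(t)|\le C_NM_iR^N\qquad\text{for }|t|\le R/2\text{ and }1\le R\le R_i .
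\]
If $M_i=0$ infinitely often, we are done. Otherwise, by the theorems of Montel and Liouville, a subsequence of $\varphi^i/M_i$ converges locally uniformly to a nonzero polynomial. This polynomial does not vanish identically on $[0,1]$. Hence $M_i$ is bounded along the subsequence, and the lemma follows.
\end{proof}

The first-layer preactivations are affine in $t$ and bounded on $[0,1]$, so they have affine limits. Whenever all lower layers are frozen, Lemma~\ref{lem:limit} gives polynomial limits for the preactivations of the next layer. By \eqref{eq:delta}, not all neurons are frozen. Thus there is a first hidden layer $l$ in which one of the polynomial limits $P_\nu$ is nonconstant.

Define a polynomial arc $\gamma$ on layers $1,\dots,l$ by keeping the parameters of $\theta$, except that we add $P_\nu(t)-P_\nu(0)$ to the biases of layer $l$. Its preactivations in layer $l$ are the $P_\nu$. We extend $\gamma$ one layer at a time, keeping $\gamma(0)=\theta$. We show that in each later layer its preactivations are the uniform limits of the $z^i_\nu$ on $[0,1]$, and that all of them are nonconstant.

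Suppose that $\gamma$ is defined up to the hidden layer $k\ge l$. Let $T\neq\emptyset$ be the set of neurons in layer $k$ that move along $\gamma$. If $k=l$, the other neurons of this layer are frozen; if $k>l$, there are no others. For a unit $\nu$ of layer $k+1$, write
\[
z^i_\nu=\sum_{\mu\in T}\bigl(W_{\nu\mu}+tV^i_{\nu\mu}\bigr)h^i_\mu+\varphi^i ,
\]
where $\varphi^i$ is either affine or of the form in Lemma~\ref{lem:limit}. The left side is uniformly bounded on $[0,1]$. Let $B_i$ be the larger of $\max_{\mu\in T}|V^i_{\nu\mu}|$ and $\max_{[0,1]}|\varphi^i|$.

If $B_i\to\infty$, divide by $B_i$ and pass to the limit. We get $\sum_{\mu\in T}tV_\mu h_\mu+P=0$, where $P$ is a polynomial and $(V,P)\ne0$. Corollary~\ref{cor:rigid}(b) gives $V=0$, and then $P=0$, a contradiction. So $B_i$ is bounded, and
\[
z^i_\nu\longrightarrow\sum_{\mu\in T}\bigl(W_{\nu\mu}+tV_{\nu\mu}\bigr)h_\mu+P
\]
for some numbers $V_{\nu\mu}$ and some polynomial $P$. Extend $\gamma$ by these weights on $T$, the constant weights $W_{\nu\mu}$ outside $T$, and the bias $b_\nu+P(t)-P(0)$. By (T1) and Corollary~\ref{cor:rigid}(b), the new preactivation is nonconstant.

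At layer $L$, the limit of the outputs is therefore nonconstant. But this limit is $y_1$. The contradiction proves $(*)$. \qed

\section{Proofs in Section \ref{sec:two}}\label{app:log}

Let $\tilde x=(x,1)$. Write $\bw_k\in\R^{d+1}$ for the incoming parameters of neuron $k$, and put $\phi(\bw)=(\sigma(\bw\cdot\tilde x_j))_{j\le n}$. For almost every data set, any $d+1$ inputs are affinely independent, and we assume this.

\begin{lemma}\label{lem:capacity}
For almost every data set, a typical minimum has the following properties for all $O\subset[m]$ and all integers $q\ge0$.
\begin{enumerate}
\item[(a)] If $\by$ is in the span of $\one$, the $\phi(\bw_k)$ with $k\in O$, and $q$ further vectors $\phi(\bw')$, then $|O|+(d+2)q\ge n-1$.
\item[(b)] If $q\le|O|$ and $|O|+(d+1)q\ge n-1$, then $q$ such further vectors exist.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to prove both claims for almost every joint choice of inputs, labels and hidden weights.

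(a) Fix the inputs and hidden weights. The attainable label vectors form a smooth image of $\R^{1+|O|+(d+2)q}$. This image is null in $\R^n$ if the inequality fails.

(b) We first show that, for almost all hidden weights, the functions $1$, $\sigma(\bw_k\cdot\tilde x)$ and $\tilde x_i\,\sigma'(\bw_k\cdot\tilde x)$, with $k\in[m]$ and $i\in[d+1]$, are linearly independent on $\R^d$. Suppose that
\[
c+\sum_k\bigl[a_k\,\sigma(\bw_k\cdot\tilde x)+(\mathbf v_k\cdot\tilde x)\,\sigma'(\bw_k\cdot\tilde x)\bigr]=0 .
\]
Restrict to a line $x=x_0+te$ on which no preactivation is constant. Let $\Pi_k\subset\C$ be the countably infinite set of poles of $t\mapsto\sigma(\bw_k\cdot\tilde x)$. With all other variables fixed, $\Pi_k$ meets another $\Pi_{k'}$ for only countably many values of the $k$-th bias. So for almost all weights, the sets $\Pi_k$ are disjoint for almost every $(x_0,e)$.

At each pole, $\sigma'$ has higher order than $\sigma$. The affine function $t\mapsto\mathbf v_k\cdot\tilde x$ must therefore vanish on $\Pi_k$, hence identically. It follows that $a_k=0$. Varying $x_0$ gives $\mathbf v_k=0$, and then $c=0$.

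Linearly independent analytic functions have an evaluation matrix of full rank at almost every $n$-tuple of points. Choose $Q\subset O$ with $|Q|=q$. The map
\[
(b,a,\bw')\longmapsto b\one+\sum_{k\in O}a_k\phi(\bw_k)+\sum_{k\in Q}\bigl(\phi(\bw_k')-\phi(\bw_k)\bigr)
\]
vanishes at $(0,0,(\bw_k)_{k\in Q})$. Its derivative there has rank $\min\{n,\,1+|O|+(d+1)q\}=n$. So its image contains $\varepsilon\by$ for some $\varepsilon>0$, and dividing by $\varepsilon$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}: the lower bound}

Consider a path of $K$ polynomial arcs in $\cM$, with vertices $\theta_1=\beta_0,\beta_1,\dots,\beta_K=\theta_2$. Let $U_k$ be the set of neurons whose incoming parameters change on at least one of the first $k$ arcs. Call the other neurons \emph{original at time $k$}. Put $u_k=|U_k|$, and let $c_k$ be the number of neurons of $U_k$ that are active at $\beta_k$.

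A neuron whose incoming parameters change on an arc moves on at least $n-d\ge n/2$ inputs, by affine independence. In particular, $u_0=u_1=0$ by Lemma~\ref{lem:three}. We claim that
\begin{equation}\label{eq:rec}
u_{k+1}\le s+(d+4)\,c_k,\qquad\qquad c_{k+1}\le3u_k .
\end{equation}

For the first inequality, Lemma~\ref{lem:capacity}(a) shows that at least $n-1-(d+2)c_k$ original neurons are active at $\beta_k$. Suppose that one of them changes on arc $k+1$. By Proposition~\ref{prop:rigid}(b), it resonates at $\beta_k$ with another active neuron on each of at least $n/2$ inputs. By (T2), that neuron is one of the $c_k$ active members of $U_k$. Since resonance is an equivalence relation, each of these resonates with at most one original neuron on each input. Counting pairs of a neuron and an input shows that at most $2c_k$ active original neurons change. So at least $n-1-(d+4)c_k$ neurons remain original, which is the first inequality.

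For the second, consider the neurons of $U_{k+1}\setminus U_k$ that are active at $\beta_{k+1}$. At a generic time on arc $k+1$, they are all active, and the complement of $U_k$ is nonresonant on every input. By Proposition~\ref{prop:rigid}(b) at that time, each of them resonates with a member of $U_k$ on at least $n/2$ inputs. The same count bounds their number by $2u_k$. Adding the members of $U_k$ gives $c_{k+1}\le3u_k$.

With $\Delta=3d+12$, \eqref{eq:rec} gives $u_{k+2}\le s+\Delta u_k$. Therefore
\[
u_k\le s\,\frac{\Delta^{\lfloor k/2\rfloor}-1}{\Delta-1}\le\frac s2\,\Delta^{k/2}.
\]
The same bound holds for the reversed path. By (T3), every neuron changes on one of the first $\lceil K/2\rceil$ arcs or one of the last $\lfloor K/2\rfloor$ arcs. Hence $m\le s\Delta^{(K+1)/4}$, which is the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:log}: the upper bound}

Put $q_*=\lceil(n-1)/(d+2)\rceil$ and $J=\lceil\log(m/s)/\log d\rceil\ge1$. Starting from $\theta_1$, rewire the output to use a set $O$ of $n-1$ neurons. This leaves a pool of $s$ silent neurons.

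A \emph{round} chooses $q$ neurons of the pool and a subset $O'\subset O$ with $q\le|O'|$ and $|O'|+(d+1)q\ge n-1$. It resets the $q$ neurons to those provided by Lemma~\ref{lem:capacity}(b), and rewires the output to use only them and $O'$. Then $O'$ replaces $O$, and the other $m-|O'|-q$ neurons form the new pool. A round takes two segments, and the neurons of $O$ keep their original parameters.

While the pool has size $q<q_*$, use all of it and take $|O'|=n-1-(d+1)q$. Since $q<(n-1)/(d+2)$, we have $|O'|\ge q_*>q$. The new pool has size $s+dq$. The pools grow, so the required sets $O'$ shrink and can be chosen nested. After $i$ such rounds the pool has at least $sd^i$ neurons. As $sd^{J-1}\ge m/d$, its size reaches $q_*$ after at most $J-1$ rounds. Then perform one last round with $q=|O'|=q_*$.

In at most $2J+1$ segments, we have reached a minimum whose output uses a set $S_1$ of $2q_*$ neurons. From $\theta_2$ we likewise reach a minimum that uses a set $S_2$ of $2q_*$ neurons. Since $4\le d\le n/2$,
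\[
|S_1|+|S_2|=4q_*\le\frac{4(n+d)}{d+2}\le n\le m .
\]
So there are at least $|S_1\cap S_2|$ neurons outside $S_1\cup S_2$. In the first minimum, one reset copies the neurons of $S_1\cap S_2$ to such positions, and one rewiring transfers their output weights. The two minima now use disjoint sets of neurons. A reset of $S_2$, a rewiring of the output, and a reset of the complement of $S_2$ lead from the first to the second. The total is at most $2(2J+1)+5=4J+7$. \qed

\end{document}
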